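\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\nr}[1]{\|#1\|}
\newcommand{\wa}{w^\alpha}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A short proof of the one-step residual bound\\ for Anderson acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the residual bound of Pollock and Rebholz for Anderson
acceleration of arbitrary depth, applied to contractive or noncontractive operators.
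Their QR factorization and entrywise estimates of the inverse triangular factor are
replaced by one inequality for the sides of a triangle. The argument treats all depths
together, holds in any real Hilbert space, and improves the constants. The original
inequality is printed with a reversed summation range and a stray damping factor. Both
are corrected here, and an example in the plane shows that each correction is necessary.

\medskip\noindent
Keywords: Anderson acceleration, residual bounds, noncontractive operators.
\end{abstract}

\section{Introduction}

Anderson acceleration (AA) modifies a fixed-point iteration by mixing the last $m+1$
iterates, with weights that minimize the corresponding mixture of residuals. It goes
back to \cite{anderson65}, and its connections with multisecant methods and GMRES are
described in \cite{FaSa09,WaNi11}.

Local convergence for contractive operators was proved in \cite{ToKe15}. It was then
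shown in \cite{EPRX20} that the linear rate at step $k$ is multiplied by the gain
$\theta_k\le1$ of the least-squares problem. For general depths, both works assume that
the weights stay bounded. Pollock and Rebholz \cite{PR21} replaced that assumption by a
condition on the angles between differences of residuals, and allowed noncontractive
operators. Their main result, \cite[Theorem 5.5]{PR21}, is an explicit bound of the form
\begin{equation}\label{eqn:form}
\nr{w_{k+1}}\le\nr{w_k}\Big\{\theta_k\big(1-\beta_{k-1}+\kappa_g\beta_{k-1}\big)
+C\hat\kappa_g\sqrt{1-\theta_k^2}\sum_{n=k-m}^{k}\nr{w_n}\Big\}
\end{equation}
on the residuals $w_k$. Here $\beta_{k-1}$ is the damping factor, and $\kappa_g$ and
$\hat\kappa_g$ are the Lipschitz constants of the operator and its derivative. The
analysis was extended to inexact evaluations in \cite{Xue22}, and it underlies the
filtering method of \cite{PR23}. Related angle conditions appear in \cite{GaSc78} and in
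\cite{CDLS21}, where the weights of restarted methods are bounded by orthogonalization.
More recently, \cite{HeRe26} gives a short analysis of a variant of AA for the
Navier-Stokes equations, but assumes contractivity and bounded weights. That the
higher-order terms matter even for contractions is shown by the divergent examples of
\cite{QLD26}.

Most of the work in \cite{PR21} goes into bounding the least-squares coefficients. The
least-squares matrix is factored as $QR$, every entry of $R^{-1}$ is estimated by a
double induction, and these estimates are summed along the rows. The same estimates of
$R^{-1}$ are used in \cite{PR23}. The present paper replaces all of this with the
following observation. If nonzero vectors $a$ and $b$ meet at an angle $\varphi$, then
\begin{equation}\label{eqn:triangle}
\nr{a+b}\ge\max\{\nr a,\nr b\}\sin\varphi ,
\end{equation}
since the components of $a+b$ orthogonal to $b$ and to $a$ have lengths
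$\nr a\sin\varphi$ and $\nr b\sin\varphi$. Hence, when the oldest term is removed from
the least-squares combination, both that term and the sum of the remaining terms are
controlled by the whole. Repeating this bounds every coefficient.

Inequality \eqref{eqn:triangle} is classical. It is a consequence of the law of sines,
and expresses the norm of an oblique projection in the plane (see \cite{Szyld06}). The
other two ingredients, the residual expansion and the Pythagorean formula for the gain,
are due to \cite{EPRX20,PR21}; they are rederived below in a few lines. The contribution
here is the use of \eqref{eqn:triangle}, together with the corrections to the
statement.\footnote{Numbering and formulas attributed to \cite{PR21} refer to its arXiv
text. The journal version, the proofs in \cite{Xue22} and the monograph \cite{PR25} have
not been compared with the argument given here.}

Section \ref{sec:prelim} fixes the notation and hypotheses. Section \ref{sec:expansion}
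expands the residual, and Section \ref{sec:genm} proves the bound and compares it with
the statement in \cite{PR21}. Section \ref{sec:example} shows that this statement is
false without the two corrections.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$, and let $g:X\to X$.

\begin{assumption}\label{a:g}
The operator $g$ is continuously differentiable, with $\nr{g'(x)}\le\kappa_g$ and
$\nr{g'(x)-g'(y)}\le\hat\kappa_g\nr{x-y}$ for all $x,y\in X$.
\end{assumption}

For a sequence of iterates $x_j$, write
\[
e_j=x_j-x_{j-1},\qquad w_j=g(x_{j-1})-x_{j-1},\qquad d_j=w_{j+1}-w_j .
\]
The algorithm is stated in its usual unconstrained form, as in \cite[Section 2]{PR21}.

\begin{alg}[Anderson iteration]\label{alg:aa}
Choose $x_0\in X$, a depth $m\ge1$ and damping factors $0<\beta_k\le1$.
At step $k=1,2,\ldots$, stop if $w_k=0$. Otherwise put $m_{k-1}=\min\{k-1,m\}$ and
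$\ell_k=k-m_{k-1}$, choose real coefficients $\gamma^k_j$ that minimize the norm of
\begin{equation}\label{eqn:wa}
\wa_k=w_k-\sum_{j=\ell_k}^{k-1}\gamma_j^kd_j ,
\end{equation}
and set $x_k=x_{k-1}+e_k$, where
\begin{equation}\label{eqn:update}
e_k=\beta_{k-1}\wa_k-\sum_{j=\ell_k}^{k-1}\gamma_j^ke_j .
\end{equation}
\end{alg}

The gain is $\theta_k=\nr{\wa_k}/\nr{w_k}$. At the first step the sums are empty and
$\theta_1=1$. Since a least-squares residual is orthogonal to the columns $d_j$,
\begin{equation}\label{eqn:pyth}
\Big\|\sum_{j=\ell_k}^{k-1}\gamma_j^kd_j\Big\|=\sqrt{1-\theta_k^2}\,\nr{w_k}.
\end{equation}

The remaining two hypotheses of \cite{PR21} concern the columns used in a given step.

\begin{assumption}[at step $k$]\label{a:key}
There are constants $\sigma>0$ and $0<c_s\le1$ such that
\[
\nr{d_j}\ge\sigma\nr{e_j},\qquad
\dist\big(d_j,\spa\{d_{j+1},\ldots,d_{k-1}\}\big)\ge c_s\nr{d_j},
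\qquad \ell_k\le j\le k-1 .
\]
\end{assumption}

The first inequality holds with $\sigma=1-\kappa_g$ if $\kappa_g<1$, but contractivity
is not required. The second says that the sine of the angle between each column and the
span of the newer ones is at least $c_s$.

\section{Expansion of the residual}\label{sec:expansion}

The expansion of \cite{EPRX20,PR21} can be obtained by a single substitution.

\begin{lemma}\label{lem:expansion}
Under Assumption \ref{a:g},
\begin{equation}\label{eqn:expansion}
\nr{w_{k+1}}\le\theta_k\big(1-\beta_{k-1}+\kappa_g\beta_{k-1}\big)\nr{w_k}
+\frac{\hat\kappa_g}{2}\sum_{j=\ell_k}^{k-1}\nr{\gamma_j^ke_j}
\sum_{n=j}^{k-1}\big(\nr{e_n}+\nr{e_{n+1}}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $G_j=\int_0^1g'(x_{j-1}+te_j)\,dt$, so that $d_j=(G_j-I)e_j$ and
$\nr{G_j}\le\kappa_g$. In $w_{k+1}=w_k+(G_k-I)e_k$, substitute for $w_k$ from
\eqref{eqn:wa} and for $e_k$ from \eqref{eqn:update}. This gives
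\[
w_{k+1}=\big((1-\beta_{k-1})I+\beta_{k-1}G_k\big)\wa_k
+\sum_{j=\ell_k}^{k-1}(G_j-G_k)\gamma_j^ke_j .
\]
The arguments of $g'$ in $G_{n+1}$ and $G_n$ differ by $(1-t)e_n+te_{n+1}$, so
$\nr{G_{n+1}-G_n}\le\frac{\hat\kappa_g}{2}(\nr{e_n}+\nr{e_{n+1}})$.
Summing over $n=j,\ldots,k-1$ bounds $\nr{G_j-G_k}$ and yields \eqref{eqn:expansion}.
\end{proof}

\section{Acceleration for depth $m\ge1$}\label{sec:genm}

It remains to bound $\nr{\gamma_j^ke_j}$ and $\nr{e_n}$ by residuals. Put $r=1/c_s$, and
define
\begin{equation}\label{eqn:C}
C_{j,k}=\frac{r^{\,j-\ell_k}}{\sigma c_s}\quad(\ell_k\le j<k-1),\qquad
C_{k-1,k}=\frac{r^{\,k-1-\ell_k}}{\sigma},\qquad
C_{F,k}=\sum_{j=\ell_k}^{k-1}C_{j,k},
\end{equation}
\begin{equation}\label{eqn:h}
h_j(\theta_k)=C_{j,k}\sqrt{1-\theta_k^2},\qquad
h(\theta_k)=C_{F,k}\sqrt{1-\theta_k^2}+\beta_{k-1}\theta_k .
\end{equation}

\begin{lemma}\label{lem:coeff}
If Assumption \ref{a:key} holds at step $k$, then
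\[
\nr{\gamma_j^ke_j}\le h_j(\theta_k)\nr{w_k}\quad(\ell_k\le j\le k-1),
\qquad\text{and}\qquad \nr{e_k}\le h(\theta_k)\nr{w_k}.
\]
\end{lemma}

\begin{proof}
Let $u_j=\sum_{i=j}^{k-1}\gamma_i^kd_i$. For $j<k-1$, write
$u_j=\gamma_j^kd_j+u_{j+1}$. The second summand lies in the span of the newer columns,
so either the summands meet at an angle whose sine is at least $c_s$, or one of them is
zero. By \eqref{eqn:triangle} in the first case, and trivially in the second,
\begin{equation}\label{eqn:peel}
\nr{\gamma_j^kd_j}\le\nr{u_j}/c_s,\qquad \nr{u_{j+1}}\le r\nr{u_j}.
\end{equation}
Starting from \eqref{eqn:pyth}, it follows that
$\nr{u_j}\le r^{\,j-\ell_k}\sqrt{1-\theta_k^2}\,\nr{w_k}$. Together with
\eqref{eqn:peel} and $\gamma_{k-1}^kd_{k-1}=u_{k-1}$, this shows
$\nr{\gamma_j^kd_j}\le\sigma h_j(\theta_k)\nr{w_k}$ for every $j$. The first claim
follows from $\sigma\nr{e_j}\le\nr{d_j}$, and the second then follows from
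\eqref{eqn:update}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$, let Assumption \ref{a:g} hold, and let Assumption \ref{a:key} hold at steps
$\ell_k,\ldots,k$. With $H_n=\nr{w_n}h(\theta_n)$, the residuals of Algorithm
\ref{alg:aa} satisfy
\begin{equation}\label{eqn:main}
\nr{w_{k+1}}\le\nr{w_k}\bigg\{\theta_k\big(1-\beta_{k-1}+\kappa_g\beta_{k-1}\big)
+\frac{\hat\kappa_g}{2}\sum_{j=\ell_k}^{k-1}h_j(\theta_k)
\sum_{n=j}^{k-1}\big(H_n+H_{n+1}\big)\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eqn:expansion}, use $\nr{\gamma_j^ke_j}\le h_j(\theta_k)\nr{w_k}$ and
$\nr{e_n}\le H_n$ from Lemma \ref{lem:coeff}.
\end{proof}

\begin{remark}
For $m=1$ the angle condition is empty, and \eqref{eqn:main} is
\cite[Theorem 4.3]{PR21} with the higher-order term halved. For any depth, $\sigma$ and
$c_s$ may change from step to step. The proof also covers safeguarded steps in which
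some columns are discarded: set $\gamma_j^k=0$ for those, and impose Assumption
\ref{a:key} on the retained columns only.
\end{remark}

The bound can be collapsed to the form \eqref{eqn:form}. For that form, no hypothesis on
the earlier steps is needed.

\begin{corollary}\label{cor:short}
Under the hypotheses of Theorem \ref{thm:main},
\begin{equation}\label{eqn:short}
\nr{w_{k+1}}\le\nr{w_k}\Big\{\theta_k\big(1-\beta_{k-1}+\kappa_g\beta_{k-1}\big)
+\frac{\hat\kappa_g}{2}C_{F,k}\sqrt{1-\theta_k^2}\;S_k\Big\}
\end{equation}
with $S_k=H_k+2\sum_{n=\ell_k+1}^{k-1}H_n+H_{\ell_k}$. If Assumption \ref{a:key} is known
only at step $k$, then \eqref{eqn:short} holds with
$S_k=H_k+4\sigma^{-1}\sum_{n=\ell_k}^{k}\nr{w_n}$.
\end{corollary}

\begin{proof}
In either case each inner sum in \eqref{eqn:expansion} is at most $S_k$. For the second
case, use $\nr{e_n}\le\sigma^{-1}(\nr{w_n}+\nr{w_{n+1}})$ when $\ell_k\le n<k$. Now sum
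the first bound of Lemma \ref{lem:coeff} over $j$.
\end{proof}

\subsection{Relation to the original statement}\label{sec:relation}

\paragraph{The constants.}
The constants of \cite{PR21} are those of \eqref{eqn:C} with $r=(c_s+c_t)/c_s$, where
$0\le c_t<1$ is a bound on direction cosines. This is immediate for $C_{j,k}$. For
$C_{F,k}$, summing the geometric series with $p=m_{k-1}\ge1$ gives the expression used
there,
\[
\sigma C_{F,k}=1+\frac{1+c_t}{c_s}\sum_{i=0}^{p-2}r^i
=1+\frac{1+c_t}{c_s^{p-1}}\sum_{l=1}^{p-1}\binom{p-1}{l}c_t^{l-1}c_s^{p-l-1}.
\]
The cosine bound implied by the angle condition is $c_t=\sqrt{1-c_s^2}$, which is also
the value adopted in \cite{PR23}. For this value, and for any $c_t\ge1-c_s$, one has
$1/c_s\le(c_s+c_t)/c_s$. Theorem \ref{thm:main} therefore implies the same bound with the
original constants. It improves $C_{j,k}$ by the factor $(c_s+c_t)^{j-\ell_k}$, which
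reaches $2^{(m-1)/2}$ when $c_s=c_t=1/\sqrt2$.

A smaller $c_t$ carries additional information on the columns. The constants of
\cite{PR21} come from Lemma 5.3 there, whose hypothesis on $c_t$ is \eqref{eqn:ct}
below. (Lemma 5.4 there words it in terms of cosines between pairs of columns, but its
proof needs \eqref{eqn:ct}, so that reading is taken here for $c_t<1-c_s$.) This case is
covered by running the same argument in another norm, which amounts to the standard
back-substitution estimate for triangular systems (cf.\ \cite[Chapter 8]{Higham02}).

\begin{proposition}\label{prop:ct}
At each step concerned, suppose in addition that the columns are nonzero and that
\begin{equation}\label{eqn:ct}
|(d_j,q_i)|\le c_t\nr{d_j},\qquad \ell_k\le j<i\le k-1,
\end{equation}
where $q_{k-1},\ldots,q_{\ell_k}$ is the Gram-Schmidt orthonormalization of
$d_{k-1},\ldots,d_{\ell_k}$. Then Lemma \ref{lem:coeff}, Theorem \ref{thm:main} and
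Corollary \ref{cor:short} also hold with $r=(c_s+c_t)/c_s$.
\end{proposition}

\begin{proof}
Let $N(u)=\max_i|(u,q_i)|\le\nr u$. The vector $u_{j+1}=u_j-\gamma_j^kd_j$ has
components only along the $q_i$ with $i>j$. Hence
\[
c_s\nr{\gamma_j^kd_j}\le|(u_j,q_j)|\le N(u_j),\qquad
N(u_{j+1})\le N(u_j)+c_t\nr{\gamma_j^kd_j}\le rN(u_j).
\]
These replace \eqref{eqn:peel}. Since $N(u_{k-1})=\nr{u_{k-1}}$, the rest is unchanged.
\end{proof}

\paragraph{The inequality.}
In the present notation, \cite[Theorem 5.5]{PR21} is printed as \eqref{eqn:main} with
the double sum replaced by
\begin{equation}\label{eqn:printed}
\beta_{k-1}\bigg(H_kh_{k-1}(\theta_k)
+2\sum_{n=\ell_k+1}^{k-1}H_n\sum_{j=n}^{k-1}h_j(\theta_k)
+H_{\ell_k}\sum_{j=\ell_k}^{k-1}h_j(\theta_k)\bigg).
\end{equation}
There are two differences.
\begin{enumerate}
\item The first line of \cite[(3.8)]{PR21} agrees with \eqref{eqn:expansion}. When the
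sums are exchanged in its second line, the range $j\le n$ is written as $j\ge n$, and
this carries through to \eqref{eqn:printed}.
\item The factor $\beta_{k-1}$ enters through the bound on $\nr{\gamma_j^ke_j}$ in
\cite[Lemma 5.4]{PR21}, although that quantity does not depend on $\beta_{k-1}$.
\end{enumerate}
Section \ref{sec:example} shows that neither can be retained. The simplified bound of
\cite[Remark 5.7]{PR21} is nevertheless true as printed. It follows from
\eqref{eqn:short}, as its constant is at least $C_{F,k}$ and its weights on the $H_n$
are at least those in $S_k$.

\paragraph{The range of steps.}
The hypotheses of \cite[Theorem 5.5]{PR21} list the steps $k-m+1,\ldots,k$ in the
present numbering. Step $\ell_k$ is used there as well: it defines the constant
$C_{F,\ell_k}$ in the statement, and the proof invokes it to bound $\nr{e_{\ell_k}}$. It
is therefore listed in Theorem \ref{thm:main}. If it is omitted, the same proof gives
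\eqref{eqn:main} with $H_{\ell_k}$ replaced by
$\sigma^{-1}(\nr{w_{\ell_k}}+\nr{w_{\ell_k+1}})$.

\section{An example with depth $m=2$}\label{sec:example}

This section is not needed for the proof; it shows that the two corrections are
necessary. Let $X=\R^2$ and $0<\delta<1$. Define $g(x)=x+f(x)$ by
\[
f(\xi,\eta)=\Big(2-\delta-\frac{\delta\xi}{2}-\delta\eta,\;
-1-\frac{\xi}{2}-2\eta+\phi(\xi)\Big),\qquad
\phi(\xi)=\int_0^\xi\min\big\{\max\{t,0\},8/\delta\big\}\,dt .
\]
Assumption \ref{a:g} holds with $\hat\kappa_g=1$ and a finite $\kappa_g$. There is also a
fixed point, as \cite{PR21} requires. Indeed, on the line $\eta=2/\delta-1-\xi/2$ the
first component of $f$ vanishes, while the second equals $1-4/\delta+\xi/2+\phi(\xi)$
and changes sign.

Take $m=2$, $x_0=(-4,1)$ and $\beta_0=\beta_1=1$, with $\beta_2\in(0,1]$ arbitrary. Then
$w_1=(2,-1)$, $x_1=(-2,0)$ and $w_2=(2,0)$. Since $d_1=(0,1)$ is orthogonal to $w_2$, it
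follows that $\theta_2=1$, $x_2=(0,0)$, $w_3=(2-\delta,-1)$ and $d_2=(-\delta,-1)$. Next,
$w_3=(1-2/\delta)d_2-(2/\delta)d_1$, so that
\[
\theta_3=0,\qquad x_3=(8/\delta-2,\,-2/\delta),\qquad
\nr{w_4}=\tfrac12(8/\delta-2)^2\sim32\,\delta^{-2}\quad(\delta\to0).
\]

Assumption \ref{a:key} and \eqref{eqn:ct} hold at all three steps with
\[
\sigma=1/\sqrt5,\qquad c_s=\delta/\sqrt{1+\delta^2},\qquad c_t=1/\sqrt{1+\delta^2}.
\]
For either choice of $r$, both $h_1(\theta_3)$ and $h_2(\theta_3)$ are asymptotic to
$\sqrt5/\delta$. Moreover $\nr{w_3}\to\sqrt5$, $H_1=\sqrt5$, $H_2=2$ and
$H_3\sim10/\delta$. The first-order term vanishes, so the bound on $\nr{w_4}$ given by
\eqref{eqn:printed} is
\[
\frac{\beta_2}{2}\nr{w_3}\Big((H_3+2H_2)h_2(\theta_3)
+H_1\big(h_1(\theta_3)+h_2(\theta_3)\big)\Big)\sim25\,\beta_2\,\delta^{-2}.
\]
For small $\delta$ this is less than $\nr{w_4}$, even when $\beta_2=1$. The summation
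range must therefore be corrected. The bound \eqref{eqn:main} is asymptotic to
$50\,\delta^{-2}$, and would in turn fail if multiplied by $\beta_2=1/2$. The damping
factor must therefore be removed as well.

\section{Conclusion}

The one-step residual bound for Anderson acceleration follows from one substitution, the
Pythagorean theorem, and repeated use of an inequality for the sides of a triangle. The
angle condition enters by charging a factor $1/c_s$ for each column removed from the
least-squares combination. The qualitative conclusions of \cite{PR21} are unaffected by
the corrections. The latest residual multiplies the whole bound, the first-order term
carries the gain $\theta_k$, and every higher-order term carries $\sqrt{1-\theta_k^2}$,
with no assumption of contractivity or of bounded coefficients.

\begin{thebibliography}{99}

\bibitem{anderson65}
D.~G. Anderson. Iterative procedures for nonlinear integral equations.
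{\em J. Assoc. Comput. Mach.}, 12:547--560, 1965.

\bibitem{CDLS21}
M.~Chupin, M.-S. Dupuy, G.~Legendre, and \'E.~S\'er\'e. Convergence analysis of adaptive
DIIS algorithms with application to electronic ground state calculations.
{\em ESAIM Math. Model. Numer. Anal.}, 55:2785--2825, 2021. arXiv:2002.12850.

\bibitem{EPRX20}
C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao. A proof that Anderson acceleration
improves the convergence rate in linearly converging fixed-point methods (but not in
those converging quadratically). {\em SIAM J. Numer. Anal.}, 58:788--810, 2020.

\bibitem{FaSa09}
H.~Fang and Y.~Saad. Two classes of multisecant methods for nonlinear acceleration.
{\em Numer. Linear Algebra Appl.}, 16:197--221, 2009.

\bibitem{GaSc78}
D.~M. Gay and R.~B. Schnabel. Solving systems of nonlinear equations by Broyden's method
with projected updates. In {\em Nonlinear Programming 3}, pages 245--281. Academic Press,
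1978.

\bibitem{HeRe26}
Y.~He and L.~G. Rebholz. On a blended Anderson / NGMRES acceleration for the
Navier-Stokes Picard iteration: convergence analysis and adaptive depth selection.
arXiv:2605.17664, 2026.

\bibitem{Higham02}
N.~J. Higham. {\em Accuracy and Stability of Numerical Algorithms}. SIAM, second edition,
2002.

\bibitem{PR21}
S.~Pollock and L.~G. Rebholz. Anderson acceleration for contractive and noncontractive
operators. {\em IMA J. Numer. Anal.}, 41:2841--2872, 2021. arXiv:1909.04638.

\bibitem{PR23}
S.~Pollock and L.~G. Rebholz. Filtering for Anderson acceleration.
{\em SIAM J. Sci. Comput.}, 45:A1571--A1590, 2023. arXiv:2211.12953.

\bibitem{PR25}
S.~Pollock and L.~G. Rebholz. {\em Anderson Acceleration for Numerical PDEs}. SIAM, 2025.

\bibitem{QLD26}
T.~Quartz, J.~Liu, and H.~De~Sterck. On the global convergence of Anderson acceleration.
arXiv:2612.02735, 2026.

\bibitem{Szyld06}
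D.~B. Szyld. The many proofs of an identity on the norm of oblique projections.
{\em Numer. Algorithms}, 42:309--323, 2006.

\bibitem{ToKe15}
A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration.
{\em SIAM J. Numer. Anal.}, 53:805--819, 2015.

\bibitem{WaNi11}
H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point iterations.
{\em SIAM J. Numer. Anal.}, 49:1715--1735, 2011.

\bibitem{Xue22}
F.~Xue. One-step convergence of inexact Anderson acceleration for contractive and
non-contractive mappings. {\em Electron. Trans. Numer. Anal.}, 55:285--309, 2022.

\end{thebibliography}
\end{document}
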